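# Heteroscedasticity, Rare Clusters and the Estimation of the Noise Level without Knowledge of the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the noise level of $N$ clustered Gaussian vectors in $\mathbb R^d$ can be estimated when the centroids, their number $K$ and the cluster labels are unknown and no separation is assumed. We ask whether rare clusters make this task harder, and whether heteroscedasticity hinders or helps. For every $K\le d(d+3)/2$ we determine the minimax rate, both for homoscedastic data and for data with two variances in a known ratio. Neither feature affects the rate unless $K=d+1$. In that case, for homoscedastic data with $d\ge3$ and cluster proportions at least $a_0$, the rate is $\min\{N^{-1/3}/a_0,\;N^{-5/18}\}$. In particular, it is $N^{-5/18}$ when the proportions are unconstrained. For heteroscedastic data it improves to $N^{-1/3}$ in every dimension, however the labels are correlated with the variances. One estimator attains all these rates without knowing $K$ or $a_0$. The proofs rest on two rigidity inequalities for the third moments of distributions carried by the vertices of a simplex.

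## 1. Introduction

Mean-Shift (Comaniciu and Meer, 2002) and its heteroscedastic extension CENTREx (Pastor et al., 2026) cluster data without being given the number of clusters. They need the noise level instead, and the experiments of Pastor et al. show that underestimating it is damaging. For covariance matrices all equal to $\sigma^2\boldsymbol C$ with $\boldsymbol C$ known, these authors estimate $\sigma$ from the smallest distance between two data (their Section 6.2). Their framework raises three questions.

1. **What accuracy is possible?** A multiple of the smallest distance is not consistent in fixed dimension, because this distance, once normalized, has a non-degenerate limit law (Jammalamadaka and Janson, 1986). For $d=1$, Wu and Yang (2020) proved that the moment estimator of Lindsay (1989) attains the optimal rate $N^{-1/(2K)}$. Projection on a line gives the same upper bound in any dimension. For $K\le d$, the smallest eigenvalue of the data covariance identifies $\sigma^2$ (Hsu and Kakade, 2013). This argument first fails at $K=d+1$, when the centroids form a simplex. Agostini et al. (2021) studied what moments of order three identify generically, but genericity does not give uniform rates. Bui (2026) obtained sharp rates for the mixing distribution when the common covariance matrix is entirely unknown, which is a different problem.

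2. **Do rare clusters matter?** Pastor et al. require each cluster to contain a proportion at least $a_0$ of the data (their Assumption 1). Since $\sigma$ is shared by all the data, one might expect the accuracy of its estimate not to depend on $a_0$.

3. **Does heteroscedasticity hinder or help?** Suppose that two types of sensors have variances $\sigma^2$ and $\rho\sigma^2$, with $\rho>1$ known. If both types saw the clusters in the same proportions, subtracting their empirical covariances would give $\sigma^2$ at rate $N^{-1/2}$. In the non-Bayesian model of Pastor et al., however, the labels are arbitrary. A change of proportions between the two types can then imitate a change of variance.

## 2. Contributions and paper outline

We answer these questions for all $K\le d(d+3)/2$. The main contributions concern $K=d+1$.

1. For homoscedastic data and $d\ge3$, the minimax rate is $\min\{N^{-1/3}/a_0,\,N^{-5/18}\}$. Rare clusters therefore matter, and their effect saturates at $a_0\asymp N^{-1/18}$. By comparison, the worst-case exponents of Heinrich and Kahn (2018), Wu and Yang (2020) and Doss et al. (2023) are all reciprocals of integers.

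2. For heteroscedastic data, the minimax rate is $N^{-1/3}$ for every $d\ge1$, even when $a_0=0$. Making some of the sensors noisier thus makes the noise level polynomially easier to estimate.

3. The upper bounds are attained by an estimator that is given neither $K$, nor $a_0$, nor any bound on $\sigma$ or on the centroids.

Section 3 describes the model, Section 4 defines the estimator and Section 5 states the results. The proofs are in the appendices.

## 3. Notation and cluster model

**Vectors, matrices and tensors.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. The identity matrix is $I$ and the canonical basis is $e_1,\dots,e_d$. For a symmetric tensor $T$ of order three, $T(u)$ is the matrix $(\sum_kT_{ijk}u_k)_{i,j}$, and $T(u,v,w)=v^{\mathsf T}T(u)w$.

**Random vectors.** The *skewness tensor* of $X$ is $\mathbb E(X-\mathbb EX)^{\otimes3}$. The vector $Z\sim\mathcal N(0,I)$ is independent of all other variables. The characteristic function of a law $\nu$ is $\widehat\nu$.

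**Constants.** The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and on the parameters $\rho,\gamma,\alpha$ introduced below.

### 3.1 Cluster model

The indices $1,\dots,N$ are split into known groups $G_j$ of sizes $N_j$. The measurement vectors are independent, with
$$Y_n\sim\mathcal N\big(\Phi(\kappa_n),\,\sigma^2\rho_j\boldsymbol C\big),\qquad n\in G_j .$$
The centroids $\Phi(k)$, the labels $\kappa_n$ and the level $\sigma>0$ are deterministic and unknown. The factors $\rho_j$ and the positive-definite matrix $\boldsymbol C$ are known. After whitening, we take $\boldsymbol C=I$.

**Assumption 1.** *The design is one of the following.*

- *Homoscedastic: there is one group, and $\rho_1=\rho=1$.*
- *Heteroscedastic: there are two groups, $\rho_1=1<\rho_2=\rho$, and $N_1,N_2\ge\gamma N$ for a fixed $\gamma>0$.*

**Comment.** The labels may depend on the groups in any way.

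**Assumption 2.** *There are at most $K$ clusters, and each contains at least $a_0N$ measurement vectors.*

**Comment.** The value $a_0=0$ is allowed, and $a_0$ may depend on $N$. The centroids may be arbitrarily close together or far apart.

## 4. Noise level estimation

### 4.1 Cost function

We fix an error probability $\alpha\in\,]0,1/4]$. A *candidate of order $k$* consists of a level $\varsigma>0$ and one probability law $\nu_j$ per group, all carried by a common set of at most $k$ points. Its cost is
$$J=\sum_j\sqrt{N_j}\,\sup_{\|\xi\|\le1/\varsigma}\Big|\frac1{N_j}\sum_{n\in G_j}e^{\mathrm i\xi\cdot Y_n}-\widehat\nu_j(\xi)\,e^{-\rho_j\varsigma^2\|\xi\|^2/2}\Big| .$$
Each candidate is tested at its own scale, so no preliminary estimate of $\sigma$ is needed.

### 4.2 The estimator

Set $B=\sum_{m\ge1}\rho^{m/2}(\mathbb E\|Z\|^{2m})^{1/2}/m!$, which is finite.

**Definition 1.** *Let $\widehat K$ be the least $k$ for which some candidate of order $k$ with rational parameters has cost $J<2B\sqrt k/\alpha$. The estimate $\widehat\sigma$ is the level of the first such candidate in a fixed enumeration.*

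The integer $\widehat K$ exists because $J\le4\sqrt N$. The idea of selecting the simplest model in a confidence neighbourhood of the data is taken from Donoho (1988).

## 5. Minimax analysis

### 5.1 Main results

**Definition 2.** *The minimax rate $r_N(K,a_0)$ is the infimum of the numbers $r$ for which some estimator $\widetilde\sigma$ satisfies*
$$\mathbb P\big[\,|\widetilde\sigma^2/\sigma^2-1|>r\,\big]\le\alpha$$
*for all $\sigma$, centroids and labels allowed by Assumption 2. The estimator may depend on $K$ and $a_0$.*

There are constants $a_*>0$ and $N_0$ such that the next two theorems hold uniformly over $N\ge N_0$ and $a_0\in[0,a_*]$. In every case, the upper bound is attained by $\widehat\sigma$.

**Theorem 1.** *Let $K=d+1$.*

*(a) For the homoscedastic design with $d\ge3$,*
$$r_N(K,a_0)\asymp\min\{N^{-1/3}/a_0,\;N^{-5/18}\}.$$

*(b) For the homoscedastic design with $d\le2$, $r_N(K,a_0)\asymp N^{-1/4}$.*

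*(c) For the heteroscedastic design and every $d\ge1$, $r_N(K,a_0)\asymp N^{-1/3}$.*

For $d=1$, part (b) is the rate of Wu and Yang (2020). The next statement is more elementary. It shows that the phenomena of Theorem 1 disappear at the neighbouring values of $K$.

**Theorem 2.** *For either design, $r_N(K,a_0)\asymp N^{-1/2}$ if $K\le d$, and $r_N(K,a_0)\asymp N^{-1/4}$ if $d+2\le K\le d(d+3)/2$.*

**Proof.** The upper bounds of both theorems are proved in Appendix A, using the lemmas of Appendix B. The lower bounds are proved in Appendix C. ∎

### 5.2 Brief summary and discussion

The exponent $5/18$ comes from a balance between moments of two different orders. In the least favourable configuration, one cluster contains most of the data. The other $d$ clusters have proportions of order $h^2$ and lie at distance of order $\sqrt t/h$ from it, in nearly orthogonal directions.

A change $t$ in the noise variance can then be hidden exactly in the first two moments. It leaves a trace of order $t^{3/2}h^3$ in the third moments and $t^2/h^2$ in the fourth. Setting both equal to $N^{-1/2}$ gives $h^2=N^{-1/18}$ and $t=N^{-5/18}$. Lemma 2 is the reason why no configuration does better.

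With two variances, the same two sets of centroids must hide the change in both groups at once. Lemma 3 shows that this leaves a trace of order at least $t^{3/2}$ in the third moments, whatever the proportions.

## 6. Conclusion and perspectives

Among the values $K\le d(d+3)/2$, rare clusters and heteroscedasticity change the rate only at $K=d+1$, and they act in opposite directions.

Our results are for fixed $d$, and we have not tracked how the constants depend on it. We make no claim that $\widehat\sigma$ can be computed efficiently. It remains to decide whether such exponents reappear at the larger values $K=\binom{d+m}{d}$, and to treat variances that range over a continuum.

## Appendix A. Proof of the upper bounds

### A.1 Reduction to a deterministic statement

**Proposition 1.** *Let $K\le d(d+3)/2$, $t\in\,]0,1]$ and $\delta>0$. Let $\mathcal X$ and $\mathcal X'$ be sets of at most $K$ points. For each group $j$, let $U_j$ take its values in $\mathcal X$, let $U_j'$ take its values in $\mathcal X'$, and set $V_j=U_j+\sqrt{\rho_jt}\,Z$. Suppose that*
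$$\big|\mathbb Ee^{\mathrm i\xi\cdot U_j'}-\mathbb Ee^{\mathrm i\xi\cdot V_j}\big|\le\delta\qquad\text{for all } j \text{ and all }\|\xi\|\le1 .$$
*Then:*

*(i) $t\le C\delta^{1/2}$.*

*(ii) If $K\le d$, then $t\le C\delta$.*

*(iii) If $K=d+1$ and $d\ge3$, then $t\le C\delta^{5/9}$. Moreover, $t\le C\delta^{2/3}/a_0$ if all the atoms of one of $U_1,U_1'$ have mass at least $a_0>0$.*

*(iv) If $K=d+1$ and the design is heteroscedastic, then $t\le C\delta^{2/3}$.*

We first deduce the upper bounds. The *true candidate* has level $\sigma$, and its law $\nu_j$ is the empirical law of $(\Phi(\kappa_n))_{n\in G_j}$.

For independent standard Gaussian vectors $Z_1,\dots,Z_L$, expanding the exponential gives
$$\mathbb E\sup_{\|\zeta\|\le\sqrt\rho}\Big|\sum_{n\le L}\big(e^{\mathrm i\zeta\cdot Z_n}-\mathbb Ee^{\mathrm i\zeta\cdot Z}\big)\Big|\le\sum_{m\ge1}\frac{\rho^{m/2}}{m!}\,\mathbb E\Big\|\sum_{n\le L}\big(Z_n^{\otimes m}-\mathbb EZ^{\otimes m}\big)\Big\|\le B\sqrt L .$$
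Apply this to each cluster within each group, and use the Cauchy–Schwarz inequality. The cost of the true candidate then has expectation at most $2B\sqrt K$. With probability at least $1-\alpha$, it is less than $2B\sqrt K/\alpha$.

On this event, $\widehat K\le K$ because the cost is continuous in the parameters. The selected candidate also has cost less than $2B\sqrt K/\alpha$.

Rescale so that $\max(\sigma,\widehat\sigma)=1$, and put $t=1-\min(\sigma,\widehat\sigma)^2$. Let the $U_j'$ have the laws of the candidate with the smaller level, and the $U_j$ those of the other candidate. If $t>0$, the triangle inequality gives the hypothesis of Proposition 1 with $\delta=CN^{-1/2}$. Since $|\widehat\sigma^2/\sigma^2-1|\le t/(1-t)$, all the upper bounds follow.

### A.2 Proof of Proposition 1

We may assume that $\delta$ is smaller than any given constant. Translate all the variables so that $\mathbb P[U_1'=0]\ge1/K$.

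**Step 1: localization.** Let $\chi$ be a real Schwartz function with $\chi(0)=1$ whose Fourier transform is supported in the ball of radius $1/2$. Let $q$ be the Taylor polynomial of degree five of $1/\chi$ at $0$, and set $\psi=(q\chi)^2$.

Then $\psi$ is a non-negative Schwartz function with spectrum in the unit ball, and $|\psi(x)-1|\le C\|x\|^6$ for all $x$. By Fourier inversion, every polynomial $f$ of degree at most six with bounded coefficients satisfies
$$|\mathbb E(\psi f)(U_j')-\mathbb E(\psi f)(V_j)|\le C\delta .\tag{1}$$

In particular, $\mathbb E\psi(V_1)\ge1/(2K)$. Since $\psi$ is bounded and tends to zero at infinity, there are constants $c_1,C_1$ such that
$$\mathbb P\big[\psi(V_1)\ge1/(4K),\ \|U_1\|\le C_1\big]\ge c_1 .\tag{2}$$

**Step 2: vanishing polynomials.** This step adapts the idea behind the moment determinants of Lindsay (1989). Let $p(x)=x^{\mathsf T}Ax+b\cdot x$ be a non-zero polynomial with bounded coefficients and symmetric $A$, vanishing on $\mathcal X'$. We have
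$$\Gamma(x):=\mathbb E\,p(x+\sqrt tZ)^2=(p(x)+t\operatorname{tr}A)^2+t\|2Ax+b\|^2+2t^2\operatorname{tr}A^2 .$$

By Carbery and Wright (2001), every non-zero polynomial $f$ of degree at most two satisfies $\mathbb P[f(Z)^2\le\eta\,\mathbb Ef(Z)^2]\le C\eta^{1/4}$. For a small constant $\eta$, we therefore have $p(V_1)^2\ge\eta\,\Gamma(U_1)$ with probability at least $1-c_1/2$. Combining this with (2), and with (1) for $f=p^2$, gives
$$\inf_{\|x\|\le C_1}\Gamma(x)\le C\,\mathbb E(\psi p^2)(V_1)\le C\delta .\tag{3}$$

The pair $(A,b)$ has $d(d+3)/2$ coordinates, and $\mathcal X'$ has at most $K-1$ non-zero points. We can thus choose $p$ with $\operatorname{tr}A^2+\|b\|^2=1$. For $\|x\|\le C_1$ we then have $\|2Ax+b\|^2+\operatorname{tr}A^2\ge c$, so $\Gamma(x)\ge ct^2$. This proves (i).

If $K\le d$, we can take $A=0$ and $\|b\|=1$. Then $\Gamma\ge t$, which proves (ii).

From now on, $K=d+1$. We may also assume that
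$$t\ge\delta^{2/3},\tag{4}$$
since otherwise (iii) and (iv) hold.

Choose $p(x)=\beta\|x\|^2+b\cdot x$ vanishing on $\mathcal X'$, with $\beta^2+\|b\|^2=1$. Put $y=p(x)+d\beta t$. The identity $\|2\beta x+b\|^2=\|b\|^2+4\beta p(x)$ gives
$$t\|b\|^2=t\|2\beta x+b\|^2-4\beta ty+4d\beta^2t^2\le3\Gamma(x).$$
By (3) and (4), $\|b\|^2\le C\delta/t\le C\delta^{1/3}$, so $|\beta|\ge1/2$. Every zero of $p$ has norm at most $\|b\|/|\beta|$. Hence
$$\mathcal X'\subset\{\|x\|\le R\},\qquad R=C\sqrt{\delta/t}\le C\delta^{1/6}.\tag{5}$$

**Step 3: comparison of moments.** For a large constant $C_2$,
$$1-\psi(x)+C_2\,\psi(x)\|x\|^6\ge\tfrac12\min(1,\|x\|^6).$$
To check this, treat the cases $\psi(x)\le1/2$ and $\psi(x)>1/2$ separately. By (1) and (5), it follows that $\mathbb E\min(1,\|V_j\|^6)\le C\delta$. Given $U_j$, the event $\|V_j\|\ge\|U_j\|$ has probability at least $1/2$. Therefore $\mathbb E\min(1,\|U_j\|^6)\le C\delta$ as well.

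Move to the origin every point of $\mathcal X$ of norm greater than one. This changes $U_j$ with probability $O(\delta)$, so (1) remains valid. It neither increases the number of points nor decreases the smallest mass of an atom.

Using (i), we now have $\mathbb E\|V_j\|^m\le C(\delta+t^3)\le C\delta$ for $6\le m\le9$. The same bound holds for $U_j'$ by (5). We may therefore remove $\psi$ from (1) when $\deg f\le3$.

Write $\Sigma_j,T_j$ for the covariance and skewness tensor of $U_j$, and $\Sigma_j',T_j'$ for those of $U_j'$. Adding independent Gaussian noise does not change a skewness tensor, so
$$\mathbb EU_j'-\mathbb EU_j=O(\delta),\qquad\Sigma_j'-\Sigma_j=\rho_jtI+O(\delta),\qquad T_j'-T_j=O(\delta).\tag{6}$$
Since $\delta/t\le\delta^{1/3}$ is small, $\Sigma_j'\succeq\Sigma_j+(t/2)I$.

**Step 4: proof of (iii).** Let $\lambda\in[t/2,R^2]$ be the least eigenvalue of $\Sigma_1'$. Put
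$$X=\Sigma_1'^{-1/2}(U_1-\mathbb EU_1),\qquad X'=\Sigma_1'^{-1/2}(U_1'-\mathbb EU_1').$$
Then $\operatorname{Cov}X\preceq I=\operatorname{Cov}X'$, and the least eigenvalue of $\operatorname{Cov}X$ is at most $1-t/(2\lambda)$. The skewness tensors $T,T'$ of $X,X'$ differ by $O(\delta\lambda^{-3/2})$, which is $O(1)$ by (4). Lemma 2 yields
$$t/\lambda\le C\big(1+\min(\|T\|,\|T'\|)\big)^3\,\delta\lambda^{-3/2}.\tag{7}$$

We have $\|T'\|\le\mathbb E\|X'\|^3\le d\max\|X'\|\le CR/\sqrt\lambda$. Thus (7) gives
$$t^3\le4t\lambda^2\le CR^3\delta\le C\delta^{5/2}t^{-3/2},$$
that is, $t\le C\delta^{5/9}$.

If all the atoms of $X$, or all those of $X'$, have mass at least $a_0$, this vector is bounded by $\sqrt{d/a_0}$. The minimum in (7) is then $O(a_0^{-1/2})$, and $t^{3/2}\le Ca_0^{-3/2}\delta$.

**Step 5: proof of (iv).** Add points to $\mathcal X$ if it has fewer than $d+1$, and perturb its points and the masses slightly. We may then assume that $\Sigma_1$ is invertible, while (6) still holds.

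Next we make the means equal. Multiply the law of $U_j'$ by the density $1+\ell_j$, where
$$\ell_j(x)=(\mathbb EU_j-\mathbb EU_j')^{\mathsf T}\Sigma_j'^{-1}(x-\mathbb EU_j').$$
On $\mathcal X'$ we have $|\ell_j|\le C\delta/t<1$, so the result is a probability law, and its mean is $\mathbb EU_j$. Moreover, $\mathbb E\,\ell_j(U_j')^2\le C\delta^2/t$. The moments of orders two and three thus change by $O(R^2\delta/\sqrt t)$, which is $O(\delta)$ by (4) and (5). Hence (6) is preserved.

Finally, apply the linear map $(\Sigma_1'-\Sigma_1)^{-1/2}$ to all the variables. In the new coordinates,
$$\Sigma_1'=\Sigma_1+I,\qquad\|\Sigma_1'\|\le C\delta/t^2,\qquad\Sigma_2'-\Sigma_2=\rho I+O(\delta/t),\qquad T_j'-T_j=O(\delta t^{-3/2}).$$
Since $\delta t^{-3/2}\le1$, Lemma 3 applies with $\varepsilon=C\delta t^{-3/2}$. It gives $\delta t^{-3/2}\ge c$. ∎

## Appendix B. Instrumental lemmas

The first lemma is a standard consequence of Parseval's identity.

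**Lemma 1.** *Let $X$ be centred, with at most $d+1$ values, invertible covariance $\Sigma$ and skewness tensor $T$. Then every function of $X$ is affine. For all vectors $u,u_1,\dots,u_4$,*
$$\mathbb E\prod_{i=1}^4(u_i\cdot X)=(u_1^{\mathsf T}\Sigma u_2)(u_3^{\mathsf T}\Sigma u_4)+\big(T(u_1)u_2\big)^{\mathsf T}\Sigma^{-1}\big(T(u_3)u_4\big),\tag{8}$$
$$\max|u\cdot X|\le\sqrt{u^{\mathsf T}\Sigma u}+\|\Sigma^{-1}\|\,\|T(u)\| .\tag{9}$$

**Proof.** The constant $1$ and the coordinates of $\Sigma^{-1/2}X$ are $d+1$ orthonormal functions of $X$, so they form a basis. Equation (8) is Parseval's identity for $(u_1\cdot X)(u_2\cdot X)$ and $(u_3\cdot X)(u_4\cdot X)$. In this basis, multiplication by $u\cdot X$ has the matrix
$$\begin{pmatrix}0&u^{\mathsf T}\Sigma^{1/2}\\ \Sigma^{1/2}u&\Sigma^{-1/2}T(u)\Sigma^{-1/2}\end{pmatrix}.$$
Its operator norm is $\max|u\cdot X|$, which gives (9). ∎

### B.1 Rigidity with one variance

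For $d\ge4$, the case $T=T'$ of the next lemma can be derived from the uniqueness theorem of Kruskal (1977). Bhaskara et al. (2014) gave a robust form of that theorem with polynomial losses. Here we need the exact power of $M$, and we also need $d=3$, where Kruskal's condition fails. The construction of Appendix C.2 shows that the power three cannot be lowered.

**Lemma 2.** *Let $d\ge3$. Let $X$ and $X'$ be centred, each with at most $d+1$ values, with skewness tensors $T,T'$ and with $\operatorname{Cov}X\preceq\operatorname{Cov}X'=I$. Put $M=1+\|T\|+\|T'\|$ and $\varepsilon=\|T-T'\|$. The least eigenvalue $s_1$ of $\operatorname{Cov}X$ satisfies*
$$1-s_1\le CM^3\varepsilon .$$

**Proof.** By continuity, we may assume that $\operatorname{Cov}X$ is invertible: split and move the atoms slightly, recentre, and multiply by a factor slightly less than one. After a rotation, $\operatorname{Cov}X=\operatorname{diag}(s_1,\dots,s_d)$ with $0<s_1\le\dots\le s_d\le1$.

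*Case $d=3$.* Let $X^1,\dots,X^4$ be independent copies of $X$, and let $D_k$ be the determinant of the three copies other than $X^k$, taken in increasing order. Each copy occurs three times in the product $D_1D_2D_3D_4$. Hence
$$S(T):=\mathbb E[D_1D_2D_3D_4]$$
is a fixed homogeneous polynomial of degree four in $T$. It is the classical Aronhold invariant (see Sturmfels, 2008).

Let $x_1,\dots,x_4$ be the values of $X$, and let $\pi_1,\dots,\pi_4$ be their probabilities. Let $D$ be the determinant of the four vectors $(1,x_k)\in\mathbb R^4$.

The product $D_1D_2D_3D_4$ vanishes unless the four copies take distinct values. In each of the 24 remaining cases, Cramer's rule for $\sum_k\pi_k(1,x_k)=(1,0)$ shows that the product equals $D^4\prod_k\pi_k$. Moreover,
$$\det\operatorname{Cov}X=\det\sum_k\pi_k(1,x_k)(1,x_k)^{\mathsf T}=D^2\prod_k\pi_k .$$
Therefore $S(T)=24(\det\operatorname{Cov}X)^2$. The same formula holds for $X'$, so
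$$24(1-s_1)\le24\big(1-(s_1s_2s_3)^2\big)=S(T')-S(T)\le CM^3\varepsilon .$$

*Case $d\ge4$.* Equation (8), applied to $X$ and to $X'$, gives
$$\sum_p\frac{T_{ijp}T_{klp}}{s_p}=\mathbb E[X_iX_jX_kX_l]-s_is_kI_{ij}I_{kl},\tag{10}$$
$$\sum_pT_{ijp}T_{klp}=\mathbb E[X_i'X_j'X_k'X_l']-I_{ij}I_{kl}+O(M\varepsilon).\tag{11}$$

Put $\eta=M^2\varepsilon/s_1$ and consider
$$F=\sum_{p,q}T_{aip}\,s_p^{-1}\,T_{pjq}\,T_{qkb}.$$
Summing first over $p$ with (10), or first over $q$ with (11), gives two expressions:
$$F=\sum_q\mathbb E[X_aX_iX_jX_q]\,T_{qkb}-s_as_jI_{ai}T_{jkb},$$
$$F=\sum_p\frac{T_{aip}}{s_p}\,\mathbb E[X_p'X_j'X_k'X_b']-\frac{I_{kb}T_{aij}}{s_j}+O(\eta).$$
The first sum is symmetric in $(i,j)$ and the second is symmetric in $(j,k)$. Both disappear when we take the alternating sum over the permutations of $(i,j,k)$, with $a$ and $b$ fixed. Thus
$$\operatorname{Alt}_{ijk}\Big(s_as_jI_{ai}T_{jkb}-\frac{I_{kb}T_{aij}}{s_j}\Big)=O(\eta).\tag{12}$$

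We claim that
$$(s_i^{-1}-s_j^{-1})\,T_{ijl}=O(\eta)\qquad\text{for all }i,j,l.\tag{13}$$
This is trivial if $i=j$. If $i,j,l$ are distinct, choose a fourth index $k$ and take $a=l$, $b=k$ in (12).

By symmetry, only the case $l=i\ne j$ remains. Fix $j$ and set $y_i=(s_i^{-1}-s_j^{-1})T_{iij}$. For distinct $i,j,k$, the choice $a=i$, $b=k$ in (12) gives
$$y_i+s_is_js_k\,y_k=O(\eta).$$
Follow this relation around a cycle of three indices different from $j$. We obtain $(1+\omega)y_i=O(\eta)$ for some $\omega\ge0$, which proves (13).

Now set $Q_p=T_{12p}^2-T_{11p}T_{22p}$. Comparing the index choices $(1,2,1,2)$ and $(1,1,2,2)$ in (10) and in (11) gives
$$\sum_pQ_p/s_p=s_1s_2,\qquad\sum_pQ_p=1+O(M\varepsilon).$$
Each of the two products in $Q_p$ contains a factor $T_{1pl}$. By (13), $(s_1^{-1}-s_p^{-1})Q_p=O(M\eta)$. Summing over $p$ and multiplying by $s_1$ yields $1-s_1^2s_2=O(M^3\varepsilon)$. Since $1-s_1\le1-s_1^2s_2$, the lemma follows. ∎

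### B.2 Rigidity with two variances

In the next lemma, the size of the skewness tensors plays no role.

**Lemma 3.** *Let $d\ge1$ and $\rho>1$. Let $X_1,X_2$ take their values in one set of $d+1$ points, and let $X_1',X_2'$ take theirs in a second such set. Denote the covariances by $\Sigma_j,\Sigma_j'$ and the skewness tensors by $T_j,T_j'$. Suppose that $\Sigma_1$ is invertible and that, for $j=1,2$,*
$$\mathbb EX_j=\mathbb EX_j',\qquad\Sigma_1'=\Sigma_1+I,\qquad\|\Sigma_2'-\Sigma_2-\rho I\|\le\frac{\varepsilon}{\|\Sigma_1'\|},\qquad\|T_j'-T_j\|\le\varepsilon .$$
*Then $\varepsilon\ge c$, where $c>0$ depends only on $d$ and $\rho$.*

**Proof.** Suppose that $\varepsilon$ is small. Translate so that $\mathbb EX_1=0$, and put $\mu=\mathbb EX_2$. We drop the index $1$ from $\Sigma_1,\Sigma_1',T_1,T_1'$ and write $H=T'-T$.

By Lemma 1, the law of $X_2$ has density $1+g\cdot x$ with respect to that of $X_1$, where $g=\Sigma^{-1}\mu$. Likewise, $X_2'$ has density $1+g'\cdot x$ with respect to $X_1'$, where $g'=\Sigma'^{-1}\mu$.

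Put $w=g-g'$. Since $\Sigma'=\Sigma+I$, we have $g'=\Sigma w$ and $g=\Sigma'w$. Consequently,
$$w\cdot g'\ge0,\qquad\mu\cdot w=g\cdot g'\ge\|g'\|^2,\qquad\|\Sigma'^{-1}g'\|\le\|w\|.\tag{14}$$
As $\|g'\|\le\|\mu\|$, we also have
$$\|g\|\,\|g'\|\le\|w\|\,\|g'\|+\|g'\|^2\le2\|w\|\,\|\mu\|.\tag{15}$$

The second moments of $X_2$ and $X_2'$ are $\Sigma+T(g)$ and $\Sigma'+T'(g')$. Hence
$$A:=T'(g')-T(g)=(\rho-1)I+O(\varepsilon/\|\Sigma'\|).\tag{16}$$
In particular $A\neq0$, so $\mu\ne0$ and $w\ne0$. By the definition of $A$,
$$T(w)=-A+H(g'),\qquad T'(w)=-A+H(g).\tag{17}$$

*Step 1: $g'$ is bounded.* The variance of $w\cdot X_2'$ is at least $(\rho-\varepsilon)\|w\|^2$, and every value of $X_2'$ is a value of $X_1'$. Apply (9) to $X_1'$, using (17) and $w^{\mathsf T}\Sigma'w\le(\|w\|+\|g'\|)^2$. This gives
$$\sqrt{\rho-\varepsilon}\,\|w\|\le(1+\varepsilon)(\|w\|+\|g'\|)+C .$$
Since $\rho>1$, we obtain $\|w\|\le C(1+\|g'\|)$. Then (14) and (17) give
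$$\|g'\|^4\le(\mu\cdot w)^2\le\mathbb E(w\cdot X_2)^2=w\cdot g'+T(w,w,g)\le C(1+\|g'\|)^3 .$$
Thus $\|g'\|\le C$.

*Step 2: a test polynomial.* By Step 1 and (17), $T(w)=-(\rho-1)I+O(\varepsilon)$. We can therefore define $u$ by
$$T(w)u=-(\rho-1)\mu,\qquad\text{so that}\quad u=\mu+O(\varepsilon\|\mu\|).$$
Put $f(x)=(w\cdot x)^2(u\cdot x)$ and $Q=\|w\|^2(1+\|\mu\|^2)>0$. We compute $\Delta=\mathbb Ef(X_2')-\mathbb Ef(X_2)$ in two ways.

First, expand $f$ around the common mean $\mu$. The hypotheses on $\Sigma_2'-\Sigma_2$ and $T_2'-T_2$ give
$$\Delta=2\rho(\mu\cdot w)^2+\rho\|w\|^2\|\mu\|^2+O(\varepsilon Q).\tag{18}$$

Second, use the densities. Apply (8) to $X_1$ with the vectors $(w,g,w,u)$, and to $X_1'$ with $(w,g',w,u)$. Since $T'(w)u=-(\rho-1)\mu+H(w)u$, we get
$$\mathbb Ef(X_2)=T(w,w,u)+(\mu\cdot w)\,w^{\mathsf T}\Sigma u-(\rho-1)\,T(w,g,g),$$
$$\mathbb Ef(X_2')=T'(w,w,u)+(\mu\cdot w)\,w^{\mathsf T}\Sigma'u-(\rho-1)\,T'(w,g',g')+H(w,u,z),$$
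where $z=\Sigma'^{-1}T'(w)g'$.

Note that $\|g\|,\|g'\|\le\|\Sigma'\|\,\|w\|$. Together with (14)–(17), this gives $\|z\|\le C\|w\|(1+\|\mu\|)$. Hence $H(w,u,z)$ and $H(w,w,u)$ are both $O(\varepsilon Q)$. The same relations give
$$T'(w,g',g')-T(w,g,g)=w^{\mathsf T}A(g+g')-H(g,g',w)\ge(\rho-1)\|w\|^2-C\varepsilon Q .$$
Therefore
$$\Delta\le(\mu\cdot w)^2-(\rho-1)^2\|w\|^2+C\varepsilon Q .\tag{19}$$

Comparing (18) with (19), we find
$$(\rho-1)^2\|w\|^2+\rho\|w\|^2\|\mu\|^2\le C\varepsilon Q .$$
The left-hand side is at least $cQ$, so $\varepsilon\ge c$. ∎

## Appendix C. Proof of the lower bounds

### C.1 A two-point lemma

We use Le Cam's method with the standard moment expansion of the $\chi^2$ divergence, as in Wu and Yang (2020).

**Lemma 4.** *Let $K\le d(d+3)/2$ and $h\in[N^{-1/4},1]$. Let $\mathcal X$ and $\mathcal X'$ be sets of at most $K$ points, all of norm $O(1/h)$. For each group $j$, let $X_j$ take its values in $\mathcal X$ and $X_j'$ in $\mathcal X'$, each point having probability at least $\max(2a_0,N^{-1/2})$. Suppose that*
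$$\mathbb EX_j=\mathbb EX_j',\qquad\operatorname{Cov}X_j'=\operatorname{Cov}X_j+\rho_jI=O(1),$$
*and that the two skewness tensors differ by at most $\varepsilon$ in norm. Then, for $N\ge N_0$,*
$$r_N(K,a_0)\ge c\min\{(N\varepsilon^2)^{-1/3},\;hN^{-1/4}\}.$$

**Proof.** Let $t$ be this minimum multiplied by a small constant $c_0$. Then $t\le c_0h^2$. Consider two hypotheses, under which the means of the data in $G_j$ are drawn independently:

- they are copies of $\sqrt tX_j'$, and $\sigma^2=1$;
- they are copies of $\sqrt tX_j$, and $\sigma^2=1+t$.

Centre one observation of $G_j$ and divide it by $\sqrt{\rho_j}$. Its two possible densities $p'$ and $p$ are those of $W'$ and $W$ plus independent standard Gaussian noise, where
$$W'=\sqrt{t/\rho_j}\,(X_j'-\mathbb EX_j'),\qquad W=\sqrt{t/\rho_j}\,(X_j-\mathbb EX_j)+\sqrt tZ .$$
For $m\ge2$, both $\mathbb E\|W\|^m$ and $\mathbb E\|W'\|^m$ are at most $(Ct)^{m/2}h^{2-m}\sqrt{m!}$.

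Let $\varphi$ be the standard Gaussian density. Jensen's inequality gives $p'\ge e^{-\mathbb E\|W'\|^2/2}\varphi\ge c\varphi$. Hence
$$\chi^2(p\,\|\,p')\le C\int\frac{(p-p')^2}{\varphi}=C\sum_{m\ge3}\frac{\|\mathbb EW^{\otimes m}-\mathbb EW'^{\otimes m}\|^2}{m!}\le C\big(t^3\varepsilon^2+t^4h^{-4}\big).$$
For small $c_0$, the two laws of the whole sample are thus within $1/4$ in total variation.

By Chebyshev's inequality, Assumption 2 holds with probability at least $1-4K/\sqrt N$ under either hypothesis. Suppose that $r_N(K,a_0)<t/4$, and let $\widetilde\sigma$ be an estimator with accuracy $t/4$. The probabilities of the event $\widetilde\sigma^2\le1+t/4$ under the two hypotheses then differ by at least $1/2-8K/\sqrt N$. This is a contradiction for large $N$. ∎

### C.2 Proof of the lower bound in Theorem 1(a)

Let $v\in\{1,2\}$, let $h>0$ be small, and let $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Let $W$ equal $e_i/(vh)$ with probability $v^3h^2$ for each $i$, and $0$ otherwise. Then
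$$\mathbb EW=v^2h\mathbf 1,\qquad\mathbb EWW^{\mathsf T}=vI,\qquad\mathbb EW^{\otimes3}=h^{-1}\sum_ie_i^{\otimes3}.$$

For bounded $\vartheta$, put
$$X(v,\vartheta)=(I+\vartheta h^2\mathbf 1\mathbf 1^{\mathsf T})(W-\mathbb EW).$$
A direct expansion gives its covariance and skewness tensor:
$$\Sigma=vI+h^2g_2\,\mathbf 1\mathbf 1^{\mathsf T},\qquad T_{ijk}=h^{-1}I_{ij}I_{jk}+hg_3\,(I_{ij}+I_{ik}+I_{jk})+O(h^3),$$
where
$$g_2=2v\vartheta+dv\vartheta^2h^2-v^4(1+d\vartheta h^2)^2,\qquad g_3=\vartheta-v^3(1+d\vartheta h^2).$$

We choose $\vartheta,\vartheta'$ so that $g_2$ and $g_3$ take the same values at $(1,\vartheta)$ and at $(2,\vartheta')$. For $h=0$, these conditions read
$$2\vartheta-1=4\vartheta'-16,\qquad\vartheta-1=\vartheta'-8 .$$
This linear system is non-singular, with solution $(\vartheta,\vartheta')=(-13/2,\,1/2)$. By the implicit function theorem, there is a bounded solution for all $h\le h_0$, where $h_0>0$ depends only on $d$.

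The vectors $X_1=X(1,\vartheta)$ and $X_1'=X(2,\vartheta')$ are centred and have $d+1$ values each. Their covariances differ by exactly $I$, and their skewness tensors differ by $O(h^3)$. After decreasing $h_0$ if necessary, all their atoms have mass at least $h^2$.

Take $a_*\le h_0^2/2$ and $h^2=\max(2a_0,N^{-1/18})$. Since $h^3\ge N^{-1/12}$, Lemma 4 gives
$$r_N(d+1,a_0)\ge c\min\{N^{-1/3}h^{-2},\,hN^{-1/4}\}=cN^{-1/3}h^{-2}\asymp\min\{N^{-1/3}/a_0,\;N^{-5/18}\}.\qquad∎$$

### C.3 Proof of the remaining lower bounds

In the first three constructions, we apply Lemma 4 with $h=1$. All masses are bounded below by a constant, and we take $a_*$ smaller than half of it.

**Theorem 1(b).** For $d=1$, take $X_1=0$ and let $X_1'$ be uniform on $\{-1,1\}$. For $d=2$, take:

- $X_1=(\pm\sqrt{35},-3)$ with probability $1/14$ each, and $(0,1/2)$ otherwise;
- $X_1'=(\pm\sqrt{21},-5/2)$ with probability $1/7$ each, and $(0,1)$ otherwise.

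Both vectors are centred, with covariances $\operatorname{diag}(5,3/2)$ and $\operatorname{diag}(6,5/2)$. Both have $T_{111}=T_{122}=0$, $T_{112}=-15$ and $T_{222}=-15/4$. In both dimensions $\varepsilon=0$, which gives the bound $cN^{-1/4}$.

**Theorem 1(c).** Put $L=\sqrt{2d\rho}$. For each $i$, let $X_j=Le_i$ with probability $\rho_j/L^2$, and let $X_j'=2Le_i$ with probability $\rho_j/(2L^2)$. Both vectors equal $0$ otherwise. They have the same mean, and their second moments are $\rho_jI$ and $2\rho_jI$. Here $\varepsilon=O(1)$, which gives the bound $cN^{-1/3}$.

**Theorem 2 for $K\ge d+2$.** Let $S$ be uniform on the vertices of a centred regular simplex, with covariance $4\rho I$. Let $X_j'=S$ with probability $\rho_j/(2\rho)$, and let $X_j=2S$ with probability $\rho_j/(16\rho)$. Both vectors equal $0$ otherwise. They are centred, their covariances are $2\rho_jI$ and $\rho_jI$, and their skewness tensors coincide. This gives the bound $cN^{-1/4}$.

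**Theorem 2 for $K\le d$.** Take a single cluster at the origin, with $\sigma^2=1$ or $\sigma^2=1+c_0N^{-1/2}$. The Kullback–Leibler divergence between the two laws of the sample is $O(c_0^2)$. The testing argument of Lemma 4 gives the bound $cN^{-1/2}$. ∎
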